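# DECOUPLED SKETCHING FOR FEDERATED LEARNING: A SHORT CONVERGENCE PROOF

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fed-DSSGM (Anonymous, 2026) sends each client update through two Gaussian sketches, one for privacy and one for compression. Its main theorem bounds the average squared gradient under AMSGrad in terms of the intrinsic dimension of the loss Hessian. We give a short proof based on one descent inequality for a Gaussian smoothing of the loss. We recover the stated rate with no restriction on step sizes or momentum. We also recover its explicit form, logarithms included, up to a universal constant on four terms. The original proof uses a bound on the stochastic gradients that is missing from its assumptions. We show that the theorem fails without this bound, and our statement covers both the bounded and the unbounded case.

## 1 INTRODUCTION

In federated learning (McMahan et al., 2017), random sketches can shorten client messages and also help to keep them private. Fed-SGM (Li et al., 2025) uses a single sketch for both purposes. Fed-DSSGM (Anonymous, 2026) gives each client a secret sketch and then compresses with a public one. Our subject is its convergence guarantee, which is Theorem 4.4 of that paper and, in explicit form, Theorem I.1. We do not treat its privacy or cryptographic results.

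The original proof expands the loss to second order and diagonalizes the intermediate Hessians. It then estimates nine sums, two of which split into eight further pieces. Its main tool, Lemma F.3, concerns vectors that are fixed before the sketches are drawn. However, equations (38), (69) and (72) apply it to vectors built from the preconditioner and from Hessian eigenvectors, both of which depend on those sketches. A complete proof has to handle this dependence.

In this paper, we replace all the curvature and preconditioner estimates by one inequality, Proposition E.3. It rests on two observations. First, a twice-sketched update is isotropic Gaussian noise plus a short vector (Appendix C). Second, a function whose Hessian has small trace norm is almost affine along any centered Lipschitz image of Gaussian noise (Appendix D). AMSGrad driven by the noise alone produces such an image, and a Gaussian change of measure accounts for the short vectors. After that, only three ordinary martingales remain (Appendix E). The proof uses classical probability inequalities, listed in Appendix B, and no lemma of the original paper.

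## 2 THE FED-DSSGM ITERATION

The objective $\mathcal L$ is the average of client losses $\mathcal L_c:\mathbb R^d\to\mathbb R$ and has minimum $\mathcal L^*$. Round $t$ samples a set $\mathcal C_t$ of $N$ clients uniformly without replacement. A *sketch of size $b$* is a $b\times d$ matrix with independent $\mathcal N(0,1/b)$ entries. All sketches and privacy noises are drawn afresh, and $b_{\rm in},b_{\rm out}\le d$.

**Client Update.** Starting from $\theta_{c,t,0}=\theta_t$, client $c$ takes $K$ steps $\theta_{c,t,k}=\theta_{c,t,k-1}-\eta_{\rm local}\,g_{c,t,k}$ with mini-batch gradients $g_{c,t,k}$. It forms $x_{c,t}=\operatorname{clip}(\sum_k g_{c,t,k},\tau)$. It then draws a sketch $R_{c,t}$ of size $b_{\rm in}$ and a noise $z_{c,t}\sim\mathcal N(0,\sigma_g^2I)$.

**Server Update.** The messages are compressed by a common sketch $S_t$ of size $b_{\rm out}$ and averaged. The desketched average is $\eta_{\rm local}u_t$, where
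$$
u_t=S_t^\top S_tw_t,\qquad w_t=\frac1N\sum_{c\in\mathcal C_t}R_{c,t}^\top(R_{c,t}x_{c,t}+z_{c,t}).
$$

**Global Step.** Let $\eta=\eta_{\rm global}\eta_{\rm local}$, $\epsilon>0$ and $\beta_1,\beta_2\in[0,1)$. Starting from $m_{-1}=v_{-1}=0$, AMSGrad performs the coordinatewise updates
$$
\begin{aligned}
m_t&=\beta_1m_{t-1}+(1-\beta_1)u_t, & v_t&=\max\{v_{t-1},\ \beta_2v_{t-1}+(1-\beta_2)\eta_{\rm local}^2u_t^2\},\\
P_t&=\frac{\epsilon}{\sqrt{v_t}+\epsilon}, & \theta_{t+1}&=\theta_t-\frac\eta\epsilon P_tm_t .
\end{aligned}\tag{1}
$$
We regard $P_t$ as a vector in $(0,1]^d$. Products of vectors are coordinatewise, and $\|\cdot\|$ is the Euclidean norm.

## 3 CONVERGENCE ANALYSIS

Following Anonymous (2026), put $\tau_{K,G}=\min\{\tau,KG\}$ and
$$
\alpha_1=1+\frac{10\log^{1.5}(6NTd^2/\delta)\log(24NTd/\delta)\sqrt d}{\sqrt{b_{\rm in}b_{\rm out}}},\qquad
\alpha_2=1+8\sqrt{\frac d{b_{\rm out}}}\log\frac{4dT}\delta,
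$$
$$
\alpha_3=\epsilon+\eta_{\rm local}\Big(\alpha_1\tau_{K,G}+\frac{\alpha_2\sigma_g\log(2dT/\delta)}{\sqrt N}\Big).
$$
Here $G$ bounds the client gradients. Below, $\mathcal I$ bounds the absolute intrinsic dimension of the Hessian.

**Theorem 3.1** (Informal version of Theorem E.1). *Let the assumptions of Appendix B hold, and let the stochastic gradients have norm at most $G$. With probability at least $1-10\delta$,*
$$
\begin{aligned}
\frac1T\sum_{t=0}^{T-1}\|\nabla\mathcal L(\theta_t)\|^2\le\frac{\alpha_3}{\epsilon}\bigg[&\frac{\epsilon(\mathcal L(\theta_0)-\mathcal L^*)}{\eta KT}+\frac{G\max\{0,KG-\tau\}}{K}\\
&+\tilde{\mathcal O}\Big(\frac1{\sqrt{NT}}+\eta_{\rm local}K+\frac{\sqrt d\,\tau_{K,G}}{K\sqrt{b_{\rm in}b_{\rm out}T}}+\frac1{\eta KT}\Big)\\
&+\tilde{\mathcal O}\Big(\frac{\eta_{\rm local}+\eta\mathcal I}{K}\Big(\alpha_1^2\tau_{K,G}^2+\frac{\alpha_2^2\sigma_g^2}N\Big)\Big)\bigg].
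\end{aligned}
$$

**Remark 3.2** (Relation to the original statement). This is the rate of Theorem 4.4 in Anonymous (2026). Remark E.2 compares our explicit bound with their Theorem I.1. The dependence on every parameter, including each logarithm, is at least as good. The numerical constants are also at least as good, with one exception: the four terms that contain $\beta_1$ are multiplied by a universal constant, which we do not compute.

**Remark 3.3** (The bound on stochastic gradients is needed). The original proof uses $\|g_{c,t,k}\|\le G$ for its terms $Y_3$ and $Y_5$, although its assumptions bound only $\nabla\mathcal L_c$. Without this bound, the statement is false.

To see this, take one client, $d=b_{\rm in}=b_{\rm out}=K=\tau=\epsilon=1$ and $\beta_1=\sigma_g=0$. Let $\mathcal L(\theta)=\sqrt{1+\theta^2}$, so that $G=1$. Let the gradient noise be $-2$ with probability $2/3$ and $4$ otherwise. The clipped update is then $-1$ or $1$ with these probabilities, so the $u_t$ are i.i.d. with mean $-1/3$.

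Fix $\delta$, set $\eta=\eta_{\rm local}=T^{-1/2}$, and let $T\to\infty$. Then $\max_t|1-P_t|\to0$ and $\theta_t=\eta(t/3+o(T))$ uniformly in $t\le T$, both in probability. Hence the average squared gradient tends to $1$, whereas the claimed bound tends to $0$. Theorem E.1 covers such cases through a larger gradient bound $\Gamma$.

## 4 CONCLUSION

The convergence rate of Fed-DSSGM follows from one descent inequality and three martingale estimates. The argument allows the Hessian and the preconditioner to depend on the sketches, and it needs only a pointwise bound on the trace norm of the Hessian. It does rely on Gaussian sketches, so sparse or structured ones would require another idea.

## A RELATED WORKS

**Sketched Adaptive Optimization.** Song et al. (2023) analyze sketched first-order methods with rates that depend on the ambient dimension. Rates in terms of intrinsic dimension are given by Chen et al. (2024) for sketched AMSGrad and by Li et al. (2025) for its private single-sketch version. AMSGrad is due to Reddi et al. (2018). The extrapolated sequence $\gamma_t$ used below is standard (Zhou et al., 2018; Chen et al., 2019). We take it, and the final split into sampling, mini-batch, drift and clipping errors, from the proof in Anonymous (2026).

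**Trace-Norm Conditions.** Yue et al. (2023) use the trace norm of the Hessian as an effective dimension. The closest precedent for Lemma D.1 is Akiyama (2026), who handles Hessians evaluated along a random Gaussian direction under the same pointwise condition. That paper bounds the bias of the smoothed gradient and applies the Poincaré inequality as we do. It proves bounds in expectation for a method without momentum or preconditioning. Lemma D.1 treats Lipschitz images of Gaussian vectors and all moments.

**Gaussian Techniques.** Gaussian smoothing is a standard tool in optimization (Nesterov and Spokoiny, 2017). Obtaining uniform bounds by shifting a Gaussian measure is the PAC-Bayesian method of Catoni and Giulini (2017). Lemma C.2 conditions a Gaussian matrix on its action in one direction, a device familiar from approximate message passing (Bayati and Montanari, 2011).

## B ASSUMPTIONS AND STANDARD INEQUALITIES

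The assumptions are G.1–G.4 of Anonymous (2026). We make explicit the unbiasedness and differentiability used there.

**Assumption B.1** (Gradients). $\|\nabla\mathcal L_c(\theta)\|\le G$ for all $c$ and $\theta$.

**Assumption B.2** (Mini-batch noise). Given the past, $g_{c,t,k}-\nabla\mathcal L_c(\theta_{c,t,k-1})$ has mean zero. Its norm exceeds any $a\ge0$ with conditional probability at most $2e^{-a^2/\sigma_s^2}$.

**Assumption B.3** (Smoothness). Each $\mathcal L_c$ is $C^2$ and $L$-smooth.

**Assumption B.4** (Intrinsic dimension). At every point, the eigenvalues of $\nabla^2\mathcal L$ satisfy $\sum_i|\lambda_i|\le\mathcal I\max_i\lambda_i$.

We use B.4 only through the trace-norm bound $\|\nabla^2\mathcal L\|_*\le M:=\mathcal IL$.

**Notation.** From now on, $\lesssim$ and $O(\cdot)$ hide universal constants only. For a random vector, $\|X\|_{L^p}=(\mathbb E\|X\|^p)^{1/p}$. The history before round $t$ is $\mathcal F_t$, and $\bar x_t=\frac1N\sum_cx_{c,t}$.

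Fix $0<\delta\le1/22$; the original theorem is vacuous for larger $\delta$. Let $\Gamma\ge G$ be a number such that, with probability at least $1-\delta$, all stochastic gradients of the run have norm at most $\Gamma$. In Theorem 3.1 we have $\Gamma=G$. By B.2 and a union bound, $\Gamma=G+\sigma_s\sqrt{\log(2NKT/\delta)}$ is always allowed. Put
$$
\rho=\min\{\tau,K\Gamma\},\qquad \ell_0=\log\frac1\delta\ge3,\qquad \ell=\log\frac{4dT}\delta\ge4,
$$
$$
q_0=\frac\rho{\sqrt{b_{\rm in}}}+\frac{\sigma_g}{\sqrt N},\qquad \sigma=q_0\sqrt{\frac d{b_{\rm out}}},\qquad B=\rho+6\ell^2\sigma .
$$
On the event that defines $\Gamma$, clipping at $\tau$ and clipping at $\rho$ give the same run. We therefore clip at $\rho$, so that $\|x_{c,t}\|\le\rho$ always. Note that $\rho\le\sqrt d\,q_0$ and $q_0\le\sigma$.

**Standard inequalities.** Let $\xi,\tilde\xi$ be independent standard Gaussian vectors in $\mathbb R^n$, and let $A,A'$ be real Lipschitz functions.

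- **(F1)** A polynomial $X$ of degree at most $j$ in $\xi$ satisfies $\|X\|_{L^p}\le(p-1)^{j/2}\|X\|_{L^2}$ for $p\ge2$ (Janson, 1997, Chapter 5). Minkowski's inequality extends this to vector-valued polynomials.
- **(F2)** $\operatorname{Cov}(A(\xi),A'(\xi))=\int_0^1\mathbb E\langle\nabla A(\xi),\nabla A'(\xi_a)\rangle\,da$, where $\xi_a=a\xi+\sqrt{1-a^2}\,\tilde\xi$ (Bobkov et al., 2001). This implies the Poincaré inequality $\operatorname{Var}A(\xi)\le\mathbb E\|\nabla A(\xi)\|^2$.
- **(F3)** $\|A(\xi)-\mathbb EA(\xi)\|_{L^p}\lesssim\sqrt p\,\|\nabla A(\xi)\|_{L^p}$ for $p\ge1$ (Pisier, 1986). In particular, $\|\xi\|_{L^p}\lesssim\sqrt{n+p}$.
- **(F4)** Martingale differences satisfy $\|\sum_tX_t\|_{L^p}^2\le(p-1)\sum_t\|X_t\|_{L^p}^2$ for $p\ge2$ (Rio, 2009).
- **(F5)** The mean $X$ of $N$ samples drawn without replacement from a population in $[-a,a]$ satisfies $\mathbb Ee^{\zeta(X-\mathbb EX)}\le e^{\zeta^2a^2/(2N)}$ (Hoeffding, 1963).
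- **(F6)** For measurable $\psi\ge0$ and $r>0$, $\ \mathbb E\psi(y+r\xi)\le\log\mathbb Ee^{\psi(\mu+r\xi)}+\|y-\mu\|^2/(2r^2)$. This is the Donsker–Varadhan inequality for two Gaussians (see Catoni and Giulini, 2017).

## C SKETCHING GUARANTEE

The first lemma controls $u_t$ in a fixed direction. The second describes the whole vector.

**Lemma C.1.** *Condition on $\mathcal F_t$ and on the clipped updates of round $t$. Then $\mathbb Eu_t=\bar x_t$, and for every fixed $y$ and $p\ge2$,*
$$\|\langle y,u_t-\bar x_t\rangle\|_{L^p}\le\sqrt8\,p^2\sigma\|y\|.$$
*Consequently, $\max_{t<T}\|u_t\|_\infty\le B$ with probability at least $1-\delta$.*

*Proof.* For a sketch $R$ of size $b$, the vector $R^\top(Rx+z)$ has mean $x$ and covariance $(\|x\|^2I+xx^\top)/b+\sigma_g^2I$. Hence $\operatorname{Cov}w_t\preceq2q_0^2I$ and $\mathbb E\|w_t\|^2\le3dq_0^2$. The same formula for $S_t$, without $z$, gives
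$$\operatorname{Cov}u_t\preceq(2q_0^2+6dq_0^2/b_{\rm out})I\preceq8\sigma^2I.$$
Since $u_t$ has degree four in Gaussian variables, (F1) gives the moment bound.

Now take $p=\ell/2$ and note that $e^2\sqrt8/4<6$. By Markov's inequality, a given coordinate of $u_t-\bar x_t$ exceeds $6\ell^2\sigma$ in absolute value with probability at most $e^{-\ell}$. A union bound over $d$ coordinates and $T$ rounds finishes the proof. □

**Lemma C.2.** *On an enlarged probability space, we can write*
$$u_t=a_t+s_t\xi_t+s_t'\xi_t',$$
*where $s_t,s_t'$ are nonnegative integer multiples of $B/(\ell\sqrt d)$ and the following hold.*

1. *The pair $(\xi_t,\xi'_t)$ is standard Gaussian in $\mathbb R^{2d}$ and independent of $\mathcal F_t$. Moreover, $\xi_t$ is independent of $(\mathcal F_t,s_t)$, and $\xi_t'$ is independent of $(\mathcal F_t,s_t')$.*
2. *For a universal constant $C_1$, with probability at least $1-\delta$, all $\|a_t\|\le C_1B$ and*
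$$\sum_{t\in U}(s_t+s'_t)\le C_1B/\ell\quad\text{for every interval $U$ of at most $\lceil\ell\rceil$ rounds.}\tag{2}$$

*Proof.* **Step 1: Extract the Gaussian parts.** Condition as in Lemma C.1 and drop the index $t$. For a sketch $R$ and a unit vector $\mathbf e$, let $\omega=R\mathbf e$ and let $\omega'$ be an independent copy of $\omega$. Then $\tilde R=R+(\omega'-\omega)\mathbf e^\top$ is a sketch independent of $\omega$, and
$$R^\top y=\tilde R^\top y+\langle\omega-\omega',y\rangle\mathbf e\qquad\text{for all }y.\tag{3}$$

Apply (3) to $R_c$, with $\mathbf e_c$ the direction of $x_c$ and $y=\hat x_c:=\|x_c\|\omega_c+z_c$. This gives
$$
w=a'+q\xi,\qquad a'=\frac1N\sum_c\langle\omega_c-\omega_c',\hat x_c\rangle\mathbf e_c,\qquad q^2=\frac{\sum_c\|\hat x_c\|^2}{N^2b_{\rm in}},
$$
where $\xi$ is standard Gaussian and independent of $q$. (The zero vector is given an arbitrary direction, and $\xi$ is drawn afresh if $q=0$.)

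Next apply (3) to $S$, with $\mathbf e$ the direction of $w$ and $y=Sw=\|w\|\omega$. Putting $\xi'=\sqrt{b_{\rm out}}\,\tilde S^\top\omega/\|\omega\|$, we get $u=a+s\xi+s'\xi'$ with
$$
s=\|\omega\|^2q,\qquad s'=\frac{\|\omega\|\,\|w\|}{\sqrt{b_{\rm out}}},\qquad a=\|\omega\|^2a'-s'\langle\xi',\mathbf e\rangle\mathbf e .
$$
Given all the client variables, $\omega\sim\mathcal N(0,I/b_{\rm out})$ and $\xi'\sim\mathcal N(0,I)$ are independent. This proves (1).

**Step 2: Bound the moments.** The quadratic polynomial $a'$ has mean $\bar x$, and
$$\mathbb E\|a'-\bar x\|^2=N^{-2}\sum_c\big(3\|x_c\|^2/b_{\rm in}+2\sigma_g^2\big)\le3q_0^2.$$
Also, $q$ is the norm of a centered Gaussian vector, with $\mathbb Eq^2\le q_0^2$. So for every $p\ge1$, (F1) and (F3) give
$$
\|a'\|_{L^p}\lesssim\rho+pq_0,\qquad\|q\|_{L^p}\lesssim\sqrt p\,q_0,\qquad\|w\|_{L^p}\lesssim\sqrt{p(d+p)}\,q_0,\qquad\|\omega\|_{L^p}^2\lesssim1+\frac p{b_{\rm out}}.
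$$
Hölder's inequality and $\rho/b_{\rm out}\le\sigma$ now yield
$$\|s+s'\|_{L^p}\lesssim p\sigma\sqrt{1+p/d},\qquad\|a\|_{L^p}\lesssim\rho+p^2\sigma.\tag{4}$$

**Step 3: Sum and round.** Let $p=\lceil\ell\rceil$. If $d<p$, then (4) gives $\|u\|_{L^p}\lesssim B$, and we redefine $a=u$ and $s=s'=0$.

If $d\ge p$, then (4) gives $\mathbb E[(s_t+s'_t)^j\mid\mathcal F_t]\le j!\,O(\sigma)^j$ for $j\le p$. Expand the $p$-th power of the sum in (2) and condition successively. The factorials cancel the denominators of the multinomial coefficients, and there are at most $4^p$ monomials. So the $p$-th moment is at most $4^pp!\,O(\sigma)^p$, and the sum has $L^p$ norm $O(p\sigma)=O(B/\ell)$. Round $s,s'$ down to the required grid and move the error into $a$. This preserves (1) and adds $O(B)$ to $\|a\|_{L^p}$.

In both cases, Markov's inequality shows that, for large enough $C_1$, each bound in part 2 fails with probability at most $e^{-p}\le\delta/(4T)$. Only the longest intervals need checking, so there are at most $2T$ such bounds. □

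## D CURVATURE GUARANTEE

We measure how far $f$ is from being affine between $y$ and $y+Y$ by
$$
D_f(y;Y)=\big|f(y+Y)-f(y)-\langle\nabla f(y),Y\rangle\big|+\frac1M\|\nabla f(y+Y)-\nabla f(y)\|^2 .
$$

**Lemma D.1.** *Let $f$ be $C^2$, with bounded gradient and $\|\nabla^2f\|_*\le M$. Let $Y=\phi(\xi)$ have mean zero, where $\phi$ is $\lambda$-Lipschitz and $\xi$ is standard Gaussian. For all $y$ and $p\ge1$,*
$$
|\mathbb Ef(y+Y)-f(y)|\le\frac{M\lambda^2}2,\qquad\|\mathbb E\nabla f(y+Y)-\nabla f(y)\|\le2M\lambda,\qquad\|D_f(y;Y)\|_{L^p}\lesssim pM\lambda^2 .
$$

*Proof.* Let $\phi'$ be the Jacobian of $\phi$. Since $\mathbb EY=0$, (F2) gives
$$
\frac d{ds}\mathbb Ef(y+sY)=\sum_i\operatorname{Cov}\big(\partial_if(y+sY),Y_i\big)=s\int_0^1\mathbb E\operatorname{tr}\big[\nabla^2f(y+sY)\,\phi'(\xi)\,\phi'(\xi_a)^\top\big]\,da .
$$
The trace is at most $M\lambda^2$ in absolute value, however the Hessian depends on $\xi$. Integrating over $s\in[0,1]$ proves the first bound.

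The second bound is Landau's interpolation argument. The function $\psi(y)=\mathbb Ef(y+Y)-f(y)$ is $2M$-smooth and varies by at most $M\lambda^2$. A step of length $\lambda$ along $\nabla\psi(y)$ therefore gives $\lambda\|\nabla\psi(y)\|-M\lambda^2\le M\lambda^2$.

For the third bound, put $A=\|\nabla f(y+Y)-\nabla f(y)\|$. By the Poincaré inequality, the total variance of $\nabla f(y+Y)$ is at most $\mathbb E\|\nabla^2f(y+Y)\,\phi'(\xi)\|_F^2\le M^2\lambda^2$. Thus $\mathbb EA\le3M\lambda$. Since $A$ is $M\lambda$-Lipschitz in $\xi$, (F3) gives $\|A\|_{L^p}\lesssim\sqrt p\,M\lambda$. Finally, the remainder $f(y+Y)-f(y)-\langle\nabla f(y),Y\rangle$ has mean at most $M\lambda^2/2$ in absolute value, and its gradient in $\xi$ has norm at most $\lambda A$. By (F3), its $L^p$ norm is $O(pM\lambda^2)$. □

## E OPTIMIZATION ANALYSIS WITH AMSGRAD

**Theorem E.1.** *There is a universal constant $C_0\ge1$ such that, under Assumptions B.1–B.4, with probability at least $1-10\delta$,*
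$$
\frac1T\sum_{t=0}^{T-1}\|\nabla\mathcal L(\theta_t)\|^2\le\Big(1+\frac{\eta_{\rm local}B}\epsilon\Big)\bigg[\frac{\epsilon(\mathcal L(\theta_0)-\mathcal L^*)}{\eta KT}+G\Big(\Gamma-\frac\rho K\Big)+\frac{\eta_{\rm local}LKG\Gamma}2+E_{\rm mart}+C_0E_{\rm step}\bigg],
$$
*where*
$$
E_{\rm mart}=\frac{8\ell_0^{5/2}G\sigma}{K\sqrt T}+G^2\sqrt{\frac{2\ell_0}{NT}}+G\sigma_s\sqrt{\frac{8\ell_0}{NKT}},\qquad
E_{\rm step}=\frac{B^2}{K\epsilon}\bigg(\frac{\eta_{\rm local}\sqrt{1-\beta_2}\,G}{1-\beta_1}+\frac{\eta\,\mathcal IL}{(1-\beta_1)^2}\bigg).
$$

**Remark E.2** (Recovering the original bound). We read Theorem I.1 of Anonymous (2026) as in the last display of its proof, with the average taken over the rounds $0,\dots,T-1$ that the proof sums. Let $\Gamma=G$, so that $\rho=\tau_{K,G}$. Since $6\ell\le8\log(2dT/\delta)$,
$$B\le\alpha_1\tau_{K,G}+\alpha_2\sigma_g\log(2dT/\delta)/\sqrt N.\tag{5}$$
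Our prefactor is therefore at most $\alpha_3/\epsilon$. After multiplication by $\alpha_3/\epsilon$, the terms compare as follows.

- The first three terms are exactly the original initialization, clipping and local drift terms.
- The last two terms of $E_{\rm mart}$ are at most the original sampling and mini-batch terms, because $2\sqrt{\ell_0}\le\log(2T/\delta)$.
- By (5), $E_{\rm step}$ is at most twice the sum of the four original terms that contain $\beta_1$.
- The first term of $E_{\rm mart}$ is at most the three remaining original terms. Indeed, splitting $\sigma$ into its two parts and applying the AM–GM inequality to the second gives
$$
\frac{8\ell_0^{5/2}G\sigma}{K\sqrt T}\le\frac{15\log^3(24NTd/\delta)\sqrt d\,G\tau_{K,G}}{K\sqrt{b_{\rm in}b_{\rm out}T}}+\frac{\log^2(2T/\delta)}K\Big(\frac{G^2}{\eta T}+\frac{2\eta\alpha_2^2\sigma_g^2}N\Big).
$$

In particular, Theorem E.1 implies Theorem 3.1.

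For the proof, we abbreviate
$$
h=\frac\eta\epsilon,\qquad H=\frac1{1-\beta_1},\qquad\kappa=\frac{\eta_{\rm local}\sqrt{1-\beta_2}}\epsilon,\qquad r=hHB,
$$
so that $hKE_{\rm step}=hH\kappa GB^2+Mr^2$. If $\kappa HB>1$, then $E_{\rm step}\ge G\rho/K$. The bracket in the theorem is then at least $G^2$, and there is nothing to prove. So we assume
$$\kappa HB\le1.\tag{6}$$

Define $\gamma_t=\theta_t-\beta_1hHP_{t-1}m_{t-1}$. By (1), $\gamma_0=\theta_0$ and
$$
\gamma_{t+1}=\theta_t-hHP_tm_t=\gamma_t-hP_{t-1}u_t+hH(P_{t-1}-P_t)m_t.\tag{7}
$$
Let $\tilde{\mathcal L}(y)=\mathbb E_Z\mathcal L(y+rZ)$, where $Z$ is an independent standard Gaussian vector. Then $\tilde{\mathcal L}$ is $M$-smooth and $\|\nabla\tilde{\mathcal L}\|\le G$. Lemma D.1 gives
$$|\tilde{\mathcal L}-\mathcal L|\le Mr^2/2,\qquad\|\nabla\tilde{\mathcal L}-\nabla\mathcal L\|\le2Mr.\tag{8}$$

### E.1 Bounding One Round

**Proposition E.3.** *There are $\mathcal F_t$-measurable points $y_t$ such that, with probability at least $1-6\delta$, every $t<T$ satisfies $\|u_t\|_\infty\le B$ and*
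$$\|\nabla\tilde{\mathcal L}(y_t)-\nabla\mathcal L(\theta_t)\|\lesssim Mr,\tag{9}$$
$$\tilde{\mathcal L}(\gamma_{t+1})-\tilde{\mathcal L}(\gamma_t)\le-h\langle\nabla\tilde{\mathcal L}(y_t),P_{t-1}u_t\rangle+O(hKE_{\rm step}).\tag{10}$$

*Proof.* We go back far enough for the old momentum to fade, and rerun AMSGrad on the Gaussian noise alone.

Fix $t$. Put $J=\lceil H\ell\rceil$, $t_0=\max\{0,t-J\}$ and $\Lambda=H\ell^2$. Unmarked sums run over the window $t_0,\dots,t$. Call a sequence $\mathbf s=(s_j,s'_j)_j$ on this window *admissible* if it lies on the grid of Lemma C.2 and satisfies (2). There are at most $(1+C_1\sqrt d)^{2J+2}=e^{O(\Lambda)}$ admissible sequences. Since $O(H)$ intervals of length $\lceil\ell\rceil$ cover the window, each of them satisfies
$$
\max_j(s_j+s_j')\lesssim\frac B\ell,\qquad\sum_j(s_j+s_j')\lesssim\frac{HB}\ell,\qquad\sum_j(s_j+s_j')^2\le V,\tag{11}
$$
where $V$ is a universal multiple of $HB^2/\ell^2$.

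**Step 1: Define a reference run.** Condition on $\mathcal F_{t_0}$ and suppose that $\|m_{t_0-1}\|_\infty\le B$. Fix a deterministic admissible $\mathbf s$. From the true state at the start of round $t_0$, run (1) with the inputs
$$u_j^\circ=s_j[\xi_j]+s_j'[\xi'_j],$$
where $[\cdot]$ truncates each coordinate to $[-\sqrt{2\ell},\sqrt{2\ell}]$. We mark the variables of this run by $\circ$. Let $n_j=H^{-1}\sum_{i=t_0}^j\beta_1^{j-i}u_i^\circ$ be the momentum created inside the window, and let $\mu_{\mathbf s}=\mathbb E\theta_t^\circ$. Define
$$
Y^0=\theta^\circ_t-\mu_{\mathbf s},\qquad Y^1=Y^0-\beta_1hHP^\circ_{t-1}n_{t-1},\qquad Y^2=Y^0-hHP_t^\circ n_t,\qquad W=(P^\circ_{t-1}-P_t^\circ)n_t.
$$
The three $Y^i$ will model $\theta_t$, $\gamma_t$ and $\gamma_{t+1}$. Negating all the noise fixes $P^\circ$ and negates $n$, so each $Y^i$ has mean zero.

**Step 2: Show that the reference run is Lipschitz.** We argue coordinatewise. The quantity $\sqrt{v_j}/\epsilon$ is a 1-Lipschitz function of the pair $(\sqrt{v_{j-1}}/\epsilon,\kappa u_j)$, and it equals $\sqrt{v_{j-1}}/\epsilon$ when $u_j=0$. So any run from the same starting state, with arbitrary inputs $u_j$, satisfies
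$$
0\le P_{j-1}-P_j\le\kappa|u_j|,\qquad|P_j-P_j^\circ|^2\le\kappa^2\sum_i|u_i-u_i^\circ|^2.\tag{12}
$$
By (11), $\sum_j|u_j^\circ|\lesssim HB$. Hence both $\sum_j|m_j^\circ|\le H|m_{t_0-1}|+\sum_j|u^\circ_j|$ and $H|n_j|$ are $O(HB)$, which is $O(1/\kappa)$ by (6). Also $\sum_j|m_j-m^\circ_j|\le\sum_j|u_j-u_j^\circ|$. Therefore
$$
|\theta_t-\theta_t^\circ|\le h\sum_j\big(|m_j-m_j^\circ|+|P_j-P_j^\circ|\,|m_j^\circ|\big)\lesssim h\sum_j|u_j-u_j^\circ|.\tag{13}
$$
By the same product rule, this bound also holds for the difference of $hHP_j^\circ n_j$ between two reference runs. Now apply Cauchy–Schwarz and (11), and sum the squares over coordinates. This shows that each $Y^i$ is a $\lambda$-Lipschitz function of $(\xi_j,\xi_j')_j$, with
$$\lambda^2\lesssim h^2V\lesssim r^2/\Lambda .$$

**Step 3: Linearize at all base points at once.** For $y\in\mathbb R^d$, set
$$
\Psi_{\mathbf s}(y)=\sum_{i=0}^2\frac{D_{\mathcal L}(y;Y^i)}{Mr^2}+\Big(\frac{\langle\nabla\mathcal L(y),W\rangle}{\kappa GB^2}\Big)^2 .
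$$
By Lemma D.1, the first sum has $L^p$ norm $O(p/\Lambda)$.

For the last term, condition on the absolute values of all entries of the $u_j^\circ$. This fixes $P^\circ$ and leaves the signs independent and uniform. Thus $\langle\nabla\mathcal L(y),W\rangle$ is a Rademacher sum. By (11) and (12), its variance is at most
$$G^2\kappa^2\|u_t^\circ\|_\infty^2\,H^{-2}\sum_j\|u_j^\circ\|_\infty^2\lesssim(\kappa GB^2)^2/\Lambda.$$
By Khintchine's inequality, the last term of $\Psi_{\mathbf s}(y)$ also has $L^p$ norm $O(p/\Lambda)$. Hence $\mathbb E\exp(\Lambda\Psi_{\mathbf s}(y)/C_2)\le2$ for every $y$, with $C_2$ universal.

Average this over $y=\mu_{\mathbf s}+rZ$, sum over $\mathbf s$, and apply Markov's inequality. With conditional probability at least $1-\delta/T$, every admissible $\mathbf s$ satisfies
$$\mathbb E_Z\exp\big(\Lambda\Psi_{\mathbf s}(\mu_{\mathbf s}+rZ)/C_2\big)\le(2T/\delta)\,e^{O(\Lambda)}=e^{O(\Lambda)}.$$
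On this event, (F6) gives
$$
\mathbb E_Z\Psi_{\mathbf s}(y+rZ)\lesssim1+\frac{\|y-\mu_{\mathbf s}\|^2}{\Lambda r^2}\qquad\text{for all }y\text{ and all admissible }\mathbf s.\tag{14}
$$
We may therefore choose both $y$ and $\mathbf s$ after seeing the noise.

**Step 4: Specify the good event.** From now on, $\mathbf s$ is the realized sequence from Lemma C.2, and
$$y_t=\theta_t-Y^0=\mu_{\mathbf s}+\theta_t-\theta_t^\circ .$$
This definition makes sense whether or not $\mathbf s$ is admissible. It involves only rounds before $t$, so $y_t$ is $\mathcal F_t$-measurable.

Let $X$ be a coordinate of $\sum_{i=t_0}^j\beta_1^{j-i}s_i\xi_i$, where $j\in\{t-1,t\}$. By part 1 of Lemma C.2, $\mathbb E\exp(\zeta X-\frac{\zeta^2}2\sum_is_i^2)\le1$ for all real $\zeta$. So the probability that $\sum_i s_i^2\le V$ and $|X|>\sqrt{2\ell V}$ is at most $2e^{-\ell}$. The same holds for the primed variables. Over all rounds and coordinates, these events have total probability at most $2\delta$, and we exclude them.

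We exclude four more events, each of probability at most $\delta$:

- the failure of the bound $\max_t\|u_t\|_\infty\le B$ in Lemma C.1;
- the failure of part 2 of Lemma C.2;
- the truncation of some coordinate of some $\xi_j$ or $\xi_j'$;
- the failure of (14) in some round for which $\|m_{t_0-1}\|_\infty\le B$.

On what remains, $\|m_{t_0-1}\|_\infty\le B$ and $\mathbf s$ is admissible. Moreover $u_j-u_j^\circ=a_j$ throughout the window, and
$$\|n_j\|_\infty\lesssim H^{-1}\sqrt{\ell V}\lesssim B/\sqrt J\qquad(j=t-1,t).\tag{15}$$

**Step 5: Return to the true run.** By (13), $\|y_t-\mu_{\mathbf s}\|\lesssim hJB\lesssim\ell r$. Since $\ell^2\le\Lambda$, the right side of (14) is $O(1)$ at $y=y_t$. Jensen's inequality in $Z$ then gives
$$
D_{\tilde{\mathcal L}}(y_t;Y^i)\lesssim Mr^2\quad(i=0,1,2),\qquad|\langle\nabla\tilde{\mathcal L}(y_t),W\rangle|\lesssim\kappa GB^2.\tag{16}
$$
Since $\theta_t=y_t+Y^0$, the case $i=0$ and (8) prove (9).

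For $j\in\{t-1,t\}$, we have
$$m_j-n_j=\beta_1^{j-t_0+1}m_{t_0-1}+H^{-1}\sum_{i=t_0}^j\beta_1^{j-i}a_i .$$
The first term vanishes if $t_0=0$. Otherwise its norm is at most $\beta_1^J\sqrt d\,B\le B$. Thus $\|m_j-n_j\|\lesssim B$. Also, (12) gives $\|P_j-P_j^\circ\|\lesssim\kappa\sqrt J\,B$ and $\|P_{t-1}-P_t\|_\infty\le\kappa B$. Combining these bounds with (15) and (6), we obtain
$$
\|P_jm_j-P_j^\circ n_j\|\lesssim B+\kappa B^2\lesssim B,\qquad\|(P_{t-1}-P_t)m_t-W\|\lesssim\kappa B^2.\tag{17}
$$

By the first bound in (17), $\gamma_t$ and $\gamma_{t+1}$ lie within $O(r)$ of $y_t+Y^1$ and $y_t+Y^2$, respectively. By $M$-smoothness, for any vectors $Y$ and $\chi$,
$$
|\tilde{\mathcal L}(y+Y+\chi)-\tilde{\mathcal L}(y)-\langle\nabla\tilde{\mathcal L}(y),Y+\chi\rangle|\le D_{\tilde{\mathcal L}}(y;Y)+M\|\chi\|^2 .
$$
Apply this at both points, use (16), and subtract:
$$\tilde{\mathcal L}(\gamma_{t+1})-\tilde{\mathcal L}(\gamma_t)\le\langle\nabla\tilde{\mathcal L}(y_t),\gamma_{t+1}-\gamma_t\rangle+O(Mr^2).$$
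Finally, substitute (7). By (16) and (17), its last term contributes $O(hH\kappa GB^2)$. This proves (10). □

### E.2 Bounding the Sum over Rounds

*Proof of Theorem E.1.* Work on the event of Proposition E.3 and on the event that all $\|g_{c,t,k}\|\le\Gamma$. Write $F_t=\nabla\mathcal L(\theta_t)$. Summing (10) and using (8) at the two ends gives
$$
\sum_t\langle\nabla\tilde{\mathcal L}(y_t),P_{t-1}u_t\rangle\le\frac{\mathcal L(\theta_0)-\mathcal L^*}h+O(KTE_{\rm step}).
$$
On the left, replace $u_t$ by $\bar x_t$ and call the resulting error $T_1$. Then replace $\nabla\tilde{\mathcal L}(y_t)$ by $F_t$. By (9), this costs $O(Mr\rho)=O(KE_{\rm step})$ per round.

Clipping changes a client's sum of gradients by at most $K\Gamma-\rho$. Moreover,
$$\sum_k\|\nabla\mathcal L_c(\theta_{c,t,k-1})-\nabla\mathcal L_c(\theta_t)\|\le\eta_{\rm local}LK^2\Gamma/2.$$
Therefore
$$
K\sum_t\langle F_t,P_{t-1}F_t\rangle\le\frac{\mathcal L(\theta_0)-\mathcal L^*}h+TG\Big(K\Gamma-\rho+\frac{\eta_{\rm local}LK^2\Gamma}2\Big)+T_1+T_2+T_3+O(KTE_{\rm step}),\tag{18}
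$$
where
$$
\begin{aligned}
T_1&=\sum_t\langle P_{t-1}\nabla\tilde{\mathcal L}(y_t),\ \bar x_t-u_t\rangle,\\
T_2&=K\sum_t\Big\langle P_{t-1}F_t,\ F_t-\frac1N\sum_{c\in\mathcal C_t}\nabla\mathcal L_c(\theta_t)\Big\rangle,\\
T_3&=\frac1N\sum_{t,c,k}\langle P_{t-1}F_t,\ \nabla\mathcal L_c(\theta_{c,t,k-1})-g_{c,t,k}\rangle .
\end{aligned}
$$
In each inner product, the left vector is $\mathcal F_t$-measurable and has norm at most $G$. All three sums are therefore martingales. Each of the following bounds fails with probability at most $\delta$.

**Bounding $T_1$.** Lemma C.1, (F4) and Markov's inequality with $p=\ell_0$ give
$$T_1\le e\sqrt8\,\ell_0^{5/2}G\sigma\sqrt T\le8\ell_0^{5/2}G\sigma\sqrt T.$$

**Bounding $T_2$.** Inequality (F5) with $a=G^2$ and the Chernoff bound give $T_2\le KG^2\sqrt{2T\ell_0/N}$.

**Bounding $T_3$.** By B.2, each inner product $X$ is conditionally centered, with $\mathbb EX^{2j}\le2\,j!\,(G\sigma_s)^{2j}$. Since $e^x\le x+\cosh(\sqrt2\,x)$, it follows that $\mathbb Ee^{\zeta X}\le e^{2\zeta^2G^2\sigma_s^2}$. The Chernoff bound gives $T_3\le G\sigma_s\sqrt{8KT\ell_0/N}$.

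Thus $T_1+T_2+T_3\le KTE_{\rm mart}$. Finally, $\max_j\|u_j\|_\infty\le B$ implies $\sqrt{v_{t-1}}\le\eta_{\rm local}B$ coordinatewise, so
$$\|F_t\|^2\le(1+\eta_{\rm local}B/\epsilon)\,\langle F_t,P_{t-1}F_t\rangle.$$
Dividing (18) by $KT$ proves the theorem. The total failure probability is at most $6\delta+\delta+3\delta=10\delta$. □
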